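# A Short Analysis of Adaptive SVRG under the Quadratic Error Bound with Unknown Growth Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic error bound allows the stochastic variance reduced gradient (SVRG) method to converge linearly without strong convexity, provided that the epoch length matches a growth parameter that is rarely known. Xu, Lin and Yang (2017) designed a variant of SVRG that searches for this parameter, and proved that the search costs only a logarithmic factor in expectation. The test guiding the search can raise false alarms, and their proof controls these by a backward induction over a Markov chain. We prove the same theorem, for the same algorithm and parameters, with one union bound and one geometric series. The main observation is that, once the estimate exceeds a constant multiple of the true parameter, the algorithm finishes without changing it again with probability at least $7/8$. The argument also makes the hidden constant independent of the threshold used in the test. All supporting estimates are proved from first principles.

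## 1 Introduction

Many learning tasks, such as sparse regression and regularized classification, lead to a finite-sum problem

$$\min_{x\in\Omega}\ F(x)\triangleq f(x)+\Psi(x),\qquad f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x). \tag{1}$$

Here each $f_i:\mathbb R^d\to\mathbb R$ is convex with a Lipschitz gradient, $\Psi$ is proper, convex and lower semicontinuous, and $\Omega$ is closed and convex. We assume that the optimal value $F_*$ is finite and attained.

For large $n$, SVRG [8] and its proximal version [18] are standard methods for (1). Their linear convergence was first proved under strong convexity, and it persists under the quadratic error bound defined below [7, 9]. The guarantee requires an epoch length of order $Lc^2$, where $L$ is the smoothness constant and $c$ is the constant in the error bound. In most applications $c$ is not available.

Xu, Lin and Yang [19] resolved this with a method called SVRG$^{\text{QEB-RS}}$. It runs SVRG with a guess for $c$, tests whether the proximal gradient step has become shorter, and raises the guess if it has not. Their main result [19, Theorem 4] says that the expected complexity is within a logarithmic factor of the complexity for known $c$.

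The difficulty is that the test can fail even when the guess is large enough, and each failure can make all later stages up to four times as expensive. In [19] the failure probability is bounded by a fixed number $\rho$. The expected remaining cost is then written as a function of a five-component Markov state and bounded by backward induction. Inside that induction, a second recursion handles runs of consecutive failures.

We avoid both recursions by changing two things. First, we retain the fact that the failure probability decreases as the guess grows. Second, we split the run at a constant multiple of $c$, instead of at $c$ itself. Beyond that point, a single union bound covers *all* the stages that the algorithm still needs. The probability of $k$ further increases is therefore at most $8^{-k}$, while the cost of a stage grows by at most $4^k$. Summing over $k$ proves the theorem.

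The error bound is the only assumption added to those in (1).

**Definition 1** (Quadratic error bound (QEB)). *Problem (1) satisfies the QEB condition with parameter $c>0$ if, for every $x\in\Omega$,*

$$\|x-x_*\|^2\le c^2\,(F(x)-F_*), \tag{2}$$

*where $x_*$ is the optimal solution nearest to $x$ in the Euclidean norm.*

## 2 Related work

Error bounds have served as a substitute for strong convexity since the work of Luo and Tseng [13]. See [3, 14] for the quadratic bound. Gong and Ye [7] and Karimi, Nutini and Schmidt [9] analyzed SVRG under conditions of this kind with a known constant.

We claim no novelty for the analytic estimates used here. The variance bound and the epoch analysis are due to Xiao and Zhang [18], following Johnson and Zhang [8]. The proofs in [18, 19] introduce an auxiliary full-gradient iterate, which we avoid by the standard use of Young's inequality, as in the exposition of Fareed and Lodhi [4]. The comparison between the proximal gradient step and the objective gap goes back to Nesterov [15], and appears under the QEB condition in [19].

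Guess-and-check schemes for an unknown growth constant are well understood for deterministic methods [15, 12, 5, 10], where a sufficiently conservative guess is never rejected. Among randomized methods, adaptivity has been obtained through restart schedules [6], random epoch lengths [11] and stored gradients [16]. These results concern other algorithms. For the theorem on SVRG$^{\text{QEB-RS}}$, we know of no proof other than the original one.

Summing growing costs against the probability of passing a critical level is a familiar device in randomized search; see, for example, Boyer, Brassard, Høyer and Tapp [1]. It has recently been applied to certified restarts of stochastic proximal gradient methods [17]. In SVRG$^{\text{QEB-RS}}$, termination needs many successful stages, while a single failure raises the level. Our contribution is to show that the device still applies, at a level whose cost has the right order.

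## 3 SVRG under the QEB condition in the oracle setting

We begin with the case in which an upper bound on $c$ is supplied. Let $L_i$ be a Lipschitz constant of $\nabla f_i$ on $\mathbb R^d$, let $L=\max_iL_i>0$, and let $L_f\le L$ be a Lipschitz constant of $\nabla f$. Write $\Delta(x)=F(x)-F_*$. Complexity is measured by the number of evaluations of component gradients $\nabla f_i$. Algorithm 1 is proximal SVRG with the step size $1/(36L)$ used in [19].

> **Algorithm 1** $\mathrm{SVRG}(y,T,R)$
>
> Repeat the following epoch $R$ times (not at all if $R\le0$), then return $y$.
>
> 1. Compute $\nabla f(y)$ and set $x_0=y$.
> 2. For $t=1,\dots,T$, draw a fresh uniform index $i\in\{1,\dots,n\}$ and set
> $$g_t=\nabla f_i(x_{t-1})-\nabla f_i(y)+\nabla f(y),$$
> $$x_t=\arg\min_{z\in\Omega}\ \langle g_t,z\rangle+18L\|z-x_{t-1}\|^2+\Psi(z).$$
> 3. Replace $y$ by $\frac1T\sum_{t=1}^Tx_t$.

**Theorem 2.** *Assume the QEB condition. Let $y\in\Omega\cap\operatorname{dom}\Psi$, and let $T\ge81Lc^2$ and $R$ be integers. Then*

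$$\mathbb E\,\Delta(\mathrm{SVRG}(y,T,R))\le2^{-R}\Delta(y).$$

**Remark.** This is the QEB case of [19, Theorem 2]. A complete proof is in the supplement below.

## 4 Adaptive SVRG under the QEB condition in the dark setting

We now turn to the case of unknown $c$, called the dark setting in [19].

### 4.1 The algorithm and its certificate

For $x\in\Omega$, define the proximal gradient update and its squared length by

$$P(x)=\arg\min_{z\in\Omega}\ \langle\nabla f(x),z\rangle+\frac L2\|z-x\|^2+\Psi(z),\qquad D(x)=\|P(x)-x\|^2 .$$

Fix an initial guess $c_0>0$, a threshold $\vartheta\in(0,1)$ and a number $\rho>0$. For each *level* $j=0,1,2,\dots$, set

$$c_j^2=2^jc_0^2,\qquad T_j=\lceil81Lc_j^2\rceil,\qquad R_j=\left\lceil\log_2\frac{2c_j^2(L+L_f)^2}{\vartheta^2\rho L}\right\rceil. \tag{3}$$

> **Algorithm 2** SVRG$^{\text{QEB-RS}}$ [19]
>
> Start from $x=\tilde x^{(0)}\in\Omega$ and $j=0$, with a tolerance $\epsilon>0$. While $D(x)>\epsilon$, run the following *stage*.
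>
> 1. Compute $x'=\mathrm{SVRG}(P(x),T_j,R_j)$ and $P(x')$.
> 2. If $D(x')<\vartheta^2D(x)$, the stage *succeeds*: replace $x$ by $x'$.
> 3. Otherwise the stage *fails*: keep $x$ and replace $j$ by $j+1$.
>
> Return $P(x)$.

This is Algorithm 3 of [19], with the parameters indexed by the number of failures. Our $x$ and $P(x)$ are denoted there by $\tilde x^{(s)}$ and $\bar x^{(s)}$.

The first lemma, also proved in the supplement, shows that $D$ tracks the objective gap.

**Lemma 1.** *Under the QEB condition, every $x\in\Omega$ satisfies*

$$\frac L2D(x)\le\Delta(x)\qquad\text{and}\qquad\Delta(P(x))\le(L+L_f)^2c^2D(x).$$

Call a stage *slow* if $D(x')\ge\frac12\vartheta^2D(x)$. A stage that is not slow succeeds. The next lemma follows the calculation of [19, Lemma 2], but keeps the ratio $c^2/c_j^2$.

**Lemma 2.** *Assume the QEB condition. Given everything that precedes it, a stage at a level $j$ with $c_j\ge c$ is slow with probability at most $2\rho\,c^2/c_j^2$.*

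*Proof.* Condition on the past, which fixes $x$. By Lemma 1, Theorem 2, Lemma 1 again and (3),

$$\mathbb E\,D(x')\le\frac2L\,\mathbb E\,\Delta(x')\le\frac2L\,2^{-R_j}\Delta(P(x))\le\frac2L\,2^{-R_j}(L+L_f)^2c^2D(x)\le\rho\,\frac{c^2}{c_j^2}\,\vartheta^2D(x).$$

Since $D(x)>0$, Markov's inequality gives the claim. $\square$

### 4.2 The expected complexity

An epoch at level $j$ costs at most $n+2T_j$, and computing $P(x')$ costs $n$. A stage at level $j$ therefore costs at most

$$W_j\triangleq2(n+T_j)\max\{R_j,1\}.$$

Since $T_j\le T_{j+1}\le2T_j$ and $R_{j+1}=R_j+1$, we have

$$W_j\le W_{j+1}\le4W_j. \tag{4}$$

Let $D_0=D(\tilde x^{(0)})$, which costs $n$ to compute. We assume $D_0>\epsilon$, since otherwise no stage is run. Put

$$N=\left\lceil\log_{1/\vartheta^2}\frac{D_0}\epsilon\right\rceil,\qquad K=\left\lceil\log_{2/\vartheta^2}\frac{D_0}\epsilon\right\rceil\le N .$$

The value $D(x)$ never increases during the run. Hence the algorithm stops at the latest after $N$ successes, and at the latest after $K$ stages that are not slow. As usual, logarithmic factors inside $O(\cdot)$ are understood to be at least $1$.

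**Theorem 3** (Main theorem). *Assume the QEB condition. Let $A=\max\{1,16K\rho\}$, and let $m$ be the first level with $c_m^2\ge Ac^2$. Then Algorithm 2 stops almost surely, and its total cost $C$ satisfies*

$$\mathbb E\,C\le n+(2N+m)W_m. \tag{5}$$

*In particular, for $c_0\le c$ and $\rho=1/\log(1/\epsilon)$,*

$$\mathbb E\,C=O\!\left((Lc^2+n)\,\log_2\!\left(\frac{c^2(L+L_f)^2}{\vartheta^2L}\log\frac1\epsilon\right)\left(\log_{1/\vartheta^2}\frac{D_0}\epsilon+\log_2\frac c{c_0}\right)\right). \tag{6}$$

*The hidden constant depends only on an upper bound for $K\rho$. It is absolute for $\epsilon\le\min\{1/2,1/D_0\}$.*

*Proof.* Every stage is preceded by at most $N-1$ successes, and a failure ends the current level. So each level contains at most $N$ stages. A stage at a level $j\le m$ is also preceded by at most $m$ failures, so levels $0,\dots,m$ together contain at most $N+m$ stages.

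Suppose that the run reaches a level $j\ge m$. It stops at this level unless one of its first $K$ stages there is slow. By Lemma 2, each of these stages, if executed, is slow with conditional probability at most $2\rho/A\le1/(8K)$. The union bound gives

$$\Pr(\text{level }j+1\text{ is reached})\le\tfrac18\Pr(\text{level }j\text{ is reached}). \tag{7}$$

Thus level $m+k$ is reached with probability at most $8^{-k}$. The run therefore stops almost surely, and by (4),

$$\mathbb E\,C\le n+(N+m)W_m+\sum_{k\ge1}8^{-k}\cdot N\cdot4^kW_m=n+(2N+m)W_m .$$

This proves (5).

To obtain (6), we substitute the parameters. The minimality of $m$ and $c_0\le c$ give $c_m^2\le2Ac^2$. Hence

$$m\le2\log_2\frac c{c_0}+\log_2(2A),\qquad T_m\le162ALc^2+1,\qquad R_m\le\log_2\frac{c^2(L+L_f)^2}{\vartheta^2\rho L}+\log_2(8A),$$

and (5) yields (6) with a constant depending only on $A$. Finally, if $\epsilon\le\min\{1/2,1/D_0\}$, then $K\le1+\log_2(D_0/\epsilon)\le3\log_2(1/\epsilon)$. So $K\rho<5$ and $A\le80$. $\square$

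**Remark.** Bound (6) is Theorem 4 of [19]. We compare the two statements in three respects.

First, the proof in [19] needs $\rho<1/4$. Up to rounding of $N$, it produces a factor $\big(\frac{1-\rho}{1-4\rho}\big)^N$, which is absorbed into $O(\cdot)$. This factor is at least $1+3K\rho$, so Theorem 3 covers every regime in which it is bounded. As $\epsilon\to0$, the factor tends to $\exp(3/\log(1/\vartheta^2))$, whereas our constant does not depend on $\vartheta$.

Second, the convention $c_0\le c$ is also used in [19]. If $c_0>c$, then (2) holds with $c_0$ in place of $c$, and so does (6).

Third, as in the proof in [19], accuracy $\epsilon$ refers to the stopping rule $D(x)\le\epsilon$. By Lemma 1, the returned point satisfies $F(P(x))-F_*\le(L+L_f)^2c^2\epsilon$ on every terminating run.

## 5 Applications

Theorem 3 applies to the QEB examples of [19, Section 5], including the square, squared hinge, Huber and logistic losses with $\ell_1$ regularization on a compact domain. See [2, 7, 14] for error bounds of this type. Since the algorithm is unchanged, we refer to [19] for experiments and record two further uses of the proof.

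**A prescribed objective gap.** For fixed $\rho$, the tolerance affects only when the loop stops, and (5) holds for every pair $(\rho,\epsilon)$. Let $B=\max\{1,(L+L_f)^2c^2\}$ and run the loop with tolerance zero. By Lemma 1, bound (5) with $\epsilon/B$ in the definitions of $N$ and $K$ controls the expected work until $F(P(x))-F_*\le\epsilon$ first holds. The algorithm does not need to know $B$. For $\rho=1/\log(1/\epsilon)$ and $\epsilon\le\min\{1/2,1/D_0,1/B\}$, we have $K\le4\log_2(1/\epsilon)$. So (6) holds for this work with $BD_0$ in place of $D_0$, again with an absolute constant.

**Tail bounds.** At level $m+l$, Lemma 2 improves the factor $1/8$ in (7) to $2^{-3-l}$. A run that never passes level $m+k$ has at most $N+m+k$ stages, each costing at most $4^kW_m$. Multiplying the factors for $l=0,\dots,k$ gives

$$\Pr\big(C>n+(N+m+k)\,4^kW_m\big)\le2^{-(k+1)(k+6)/2}\qquad(k=0,1,2,\dots).$$

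In particular, the cost has finite moments of every order.

# Supplementary Materials

## A One proximal step

If $\phi$ is differentiable and $u$ minimizes $\phi+\Psi$ over $\Omega$, then

$$\Psi(u)-\Psi(z)\le\langle\nabla\phi(u),z-u\rangle\qquad\text{for all }z\in\Omega\cap\operatorname{dom}\Psi. \tag{8}$$

To see this, compare $u$ with $u+t(z-u)$, use the convexity of $\Psi$, and let $t\downarrow0$.

Now let $x^+$ minimize $\langle g,\cdot\rangle+\frac\lambda2\|\cdot-x\|^2+\Psi$ over $\Omega$, where $\lambda>0$. Then (8) reads

$$\Psi(x^+)-\Psi(z)\le\langle g+\lambda(x^+-x),\,z-x^+\rangle. \tag{9}$$

Smoothness and convexity of $f$ give $f(x^+)-f(z)\le\langle\nabla f(x),x^+-z\rangle+\frac L2\|x^+-x\|^2$. Add this to (9), write $e=g-\nabla f(x)$, and use

$$2\langle x^+-x,z-x^+\rangle=\|x-z\|^2-\|x^+-z\|^2-\|x^+-x\|^2 .$$

The result is

$$F(x^+)-F(z)\le\frac\lambda2\big(\|x-z\|^2-\|x^+-z\|^2\big)+\langle e,z-x^+\rangle-\frac{\lambda-L}2\|x^+-x\|^2. \tag{10}$$

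## B Proof of Theorem 2

The claim is trivial for $R\le0$, so it suffices to show that one epoch halves the expected gap. Fix its starting point $y$, and let $y_*$ be the optimal solution nearest to $y$. All iterates lie in $\Omega\cap\operatorname{dom}\Psi$ and take finitely many values, so the expectations below are finite.

We first bound the variance. The function $h_i(u)=f_i(u)-f_i(y_*)-\langle\nabla f_i(y_*),u-y_*\rangle$ is nonnegative and $L$-smooth. Therefore

$$0\le h_i\big(u-\nabla h_i(u)/L\big)\le h_i(u)-\frac1{2L}\|\nabla h_i(u)\|^2 .$$

By (8) with $\phi=f$ at the minimizer $y_*$, we have $\frac1n\sum_ih_i(u)\le\Delta(u)$ on $\Omega$. It follows that $\frac1n\sum_i\|\nabla h_i(u)\|^2\le2L\Delta(u)$. Given the past, the error $e_t=g_t-\nabla f(x_{t-1})$ equals $\nabla h_i(x_{t-1})-\nabla h_i(y)$ minus its mean over $i$. Hence $e_t$ has conditional mean zero, and

$$\mathbb E\|e_t\|^2\le2\,\mathbb E\|\nabla h_i(x_{t-1})\|^2+2\,\mathbb E\|\nabla h_i(y)\|^2\le4L\big(\mathbb E\Delta(x_{t-1})+\Delta(y)\big). \tag{11}$$

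Next apply (10) with $x=x_{t-1}$, $g=g_t$, $\lambda=36L$ and $z=y_*$. By Young's inequality, its last two terms satisfy

$$\langle e_t,y_*-x_t\rangle-\frac{35L}2\|x_t-x_{t-1}\|^2\le\langle e_t,y_*-x_{t-1}\rangle+\frac{\|e_t\|^2}{70L}.$$

The inner product on the right has mean zero. Using (11), we obtain

$$\mathbb E\Delta(x_t)\le18L\,\mathbb E\big(\|x_{t-1}-y_*\|^2-\|x_t-y_*\|^2\big)+\frac2{35}\big(\mathbb E\Delta(x_{t-1})+\Delta(y)\big).$$

Average over $t=1,\dots,T$ and put $M=\frac1T\sum_{t=1}^T\mathbb E\Delta(x_t)$. Since $x_0=y$, the QEB condition and $T\ge\max\{1,81Lc^2\}$ give

$$\frac{33}{35}M\le\left(\frac{18Lc^2}T+\frac2{35}\cdot\frac{T+1}T\right)\Delta(y)\le\left(\frac29+\frac4{35}\right)\Delta(y).$$

Thus $M\le\frac{106}{297}\Delta(y)\le\frac12\Delta(y)$. By convexity, the expected gap at the averaged iterate is at most $M$. $\square$

## C Proof of Lemma 1

In Section A take $g=\nabla f(x)$ and $\lambda=L$, so that $x^+=P(x)$ and $e=0$.

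The first inequality is trivial if $\Psi(x)=\infty$. Otherwise, (10) with $z=x$ gives $\frac L2D(x)\le F(x)-F(x^+)\le\Delta(x)$.

For the second, let $z$ be the optimal solution nearest to $x^+$. Add $f(x^+)-f(z)\le\langle\nabla f(x^+),x^+-z\rangle$ to (9), and then use the Cauchy–Schwarz inequality and (2):

$$\Delta(x^+)\le\big\langle\nabla f(x^+)-\nabla f(x)-L(x^+-x),\,x^+-z\big\rangle\le(L+L_f)\sqrt{D(x)}\cdot c\sqrt{\Delta(x^+)}.$$

This implies $\Delta(x^+)\le(L+L_f)^2c^2D(x)$. $\square$
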